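\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=0.95in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Beyond Monotone Descent for Matrix Factorization\\
with Sharp Bregman Proximal Gradient Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bregman Proximal Gradient method for Matrix Factorization (BPG-MF) of Mukkamala and Ochs updates both factors at once by means of a quartic kernel. Its convergence theorem covers bounded sequences and effective step-sizes below $1/(3\norm{x}^2+\norm{A}_F)$, where $x$ is the current pair of factors and $A$ is the data. We determine how far this theorem extends. For convex regularizers, the exact limit is $2/(\norm{x}^2+\norm{A}_2)$, for every matrix and every rank. For standard and non-negative factorization, boundedness is automatic. Without regularization, the numerator $2$ can be raised to any number below $4$, and to none above $4$, provided the quadratic coefficient of the kernel is large enough. In that range the objective is no longer monotone. Nevertheless, the whole sequence converges from every initial point, and its limit is a global minimizer for almost every initial point. The same theorem covers gradient descent beyond the edge of stability for arbitrary data matrices.
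\end{abstract}

\section{Introduction}
Many models in data analysis approximate a matrix $A\in\R^{M\times N}$ by a product of two factors $U\in\R^{M\times K}$ and $Z\in\R^{K\times N}$. With $x=(U,Z)$, they lead to the problem
\begin{equation}\label{eq:prob}
\min_x\ \Big\{\Psi(x):=f(x)+g(x)\Big\},\qquad g(x)=\tfrac12\norm{P_\Omega(A-UZ)}_F^2,
\end{equation}
where $f$ collects regularizers and constraints, and $P_\Omega$ keeps the entries in a nonempty index set $\Omega$ and sets the others to zero. The gradient of $g$ is not globally Lipschitz. Mukkamala and Ochs \cite{MO19} overcame this with the Bregman Proximal Gradient (BPG) method \cite{BSTV18} and the kernel
\begin{equation}\label{eq:kernel}
h=c_1h_1+c_2h_2,\qquad h_1(x)=\tfrac14\norm{x}^4,\qquad h_2(x)=\tfrac12\norm{x}^2,
\end{equation}
where $\norm{x}^2=\norm{U}_F^2+\norm{Z}_F^2$. They proved that $g$ is $1$-smooth adaptable for $c_1=3$ and $c_2=\norm{P_\Omega A}_F$. Their convergence theorem \cite[Theorem~2.1]{MO19} then states that, for a step parameter $\lambda<1$ and under the Kurdyka--{\L}ojasiewicz (KL) property, every \emph{bounded} sequence of the resulting algorithm BPG-MF has finite length and converges to a critical point.

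The same paper reports that BPG-MF is slow because of its short steps, and suggests that the coefficients of the kernel may not be optimal. Moreover, boundedness does not follow from descent for the basic models, whose level sets are unbounded. This leads to the question studied here: \textit{for which step-sizes does BPG-MF converge from every initial point?}

\medskip\noindent\textbf{Contributions.} We leave the algorithm unchanged and strengthen its convergence theorem.
\begin{itemize}
\item For convex $f$, the conclusion of the theorem holds exactly when $\lambda\le2c_1$ and $\lambda\norm{P_\Omega A}_2<2c_2$ (Theorem~\ref{thm:main}). This range is twice the one given by the best smooth adaptability constant, which we also compute. For standard and non-negative factorization we remove the boundedness assumption.
\item For standard factorization, the threshold for the quartic coefficient is $\lambda=4c_1$. Below it, the whole sequence converges from every initial point if $c_2$ is large enough. Above it, there are divergent sequences for every $c_2$ (Theorem~\ref{thm:large}). The objective can increase along these sequences, so the usual KL argument does not apply.
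\item For standard factorization, in both ranges, almost every initial point leads to a global minimizer (Theorem~\ref{thm:global}).
\end{itemize}
No condition is imposed on $K$, on the rank of $A$, or on the gaps between its singular values.

\medskip\noindent\textbf{Simple Illustration of the Step-Size Ranges.} Let $f=0$ and let all entries be observed. An iteration of BPG-MF is then a gradient step with the \emph{effective step-size} $\lambda/(c_1\norm{x}^2+c_2)$, followed by a rescaling. The table lists the effective step-size up to which each result applies.
\begin{center}
\begin{tabular}{lll}
\toprule
Result & Effective step-size & Remark\\
\midrule
Kernel of \cite{MO19} & $1/(3\norm{x}^2+\norm{A}_F)$ & boundedness assumed\\
Fixed kernel of \cite{MO26} & $1/(3\norm{x}^2+\norm{A}_2)$ & boundedness assumed\\
Theorem~\ref{thm:main} & $2/(\norm{x}^2+\norm{A}_2)$ & exact over all convex $f$\\
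Theorem~\ref{thm:large} & $4(1-\delta)/(\norm{x}^2+C_{K,\delta}\norm{A}_F)$ & the constant $4$ is optimal\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}
\textbf{Bregman Proximal Minimization} under smooth adaptability was developed in \cite{BBT17,BSTV18}, and an inertial variant in \cite{MOPS20}. Quartic kernels for factorization problems appear in \cite{MO19,DAB21,TV20}. The recent paper \cite{MO26} studies variable kernels and uses \eqref{eq:kernel} with $c_1=3$, $c_2=\norm{A}_2$ as its fixed kernel. For convex $f$, the argument of \cite{BBT17} relaxes $\lambda L<1$ to $\lambda L<1+\mathfrak a(h)$, where $\mathfrak a(h)$ is the symmetry coefficient. For quartic kernels $\mathfrak a(h)\le2-\sqrt3$, so this gains a factor of at most $1.27$.

\medskip\noindent\textbf{Balancedness} refers to the matrix $U^TU-ZZ^T$, which gradient flow conserves \cite{ACH18,DHL18}. This underlies global convergence results for gradient descent with small steps that depend on the initialization \cite{DHL18,J23}. A penalty on the same matrix is often added to the objective \cite{TBSSR16}. We apply the conservation law to the dual variable $\nabla h(x)$, and we use a penalty of this kind only in the analysis.

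\medskip\noindent\textbf{Large Step-Sizes} have been studied for Euclidean gradient descent. The window between the constants $2$ and $4$, in which the loss may grow while the norm shrinks, is the catapult phase of Lewkowycz et al.\ \cite{LBDSG20}. The work closest to Theorem~\ref{thm:large} is by Wang, Chen, Zhao and Tao \cite{WCZT22}. They prove convergence in this window for scalar $A$ and for rank-one approximation of a multiple of the identity. For general $A$ they describe the limit, assuming that it exists. Liang and Mont\'ufar \cite{LM25} find the exact critical step-size for scalar $A$ and treat matrices under orthogonal initialization. We know of no earlier convergence proof in this window for general matrices and initial points. In their special cases, those papers need much weaker conditions on the size of $A$ than ours.

\medskip\noindent\textbf{The Landscape} of standard factorization has no spurious second-order critical points, a fact that goes back to \cite{BH89}. Avoidance of strict saddles is known for gradient descent \cite{LPPSJR19,SM20} and for Bregman gradient descent with $\lambda L<1$ \cite{LZTW19}. Theorem~\ref{thm:global} combines that standard argument with our convergence results. For rank-deficient $A$, the set of minimizers can be singular \cite{JO26}. We describe such points by a block elimination of the kind used in \cite{AW05}.

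\section{Problem Setting and Convergence Results}
\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_2$ for the spectral norm and $\norm{\cdot}_*$ for the nuclear norm. A point is critical if $0$ lies in the limiting subdifferential $\partial\Psi$. Throughout, $h$ is given by \eqref{eq:kernel} with $c_1\ge0$ and $c_2>0$, and
\[
\sigma:=\norm{P_\Omega A}_2,\qquad t(x):=c_1\norm{x}^2+c_2,\qquad\text{so that}\quad\nabla h(x)=t(x)\,x .
\]
For a differentiable function $\phi$ we put
\[
D_\phi(y,x)=\phi(y)-\phi(x)-\act{\nabla\phi(x),y-x},\qquad
S_\phi(y,x)=\act{\nabla\phi(y)-\nabla\phi(x),y-x}.
\]
By \emph{standard factorization} we mean \eqref{eq:prob} with all entries observed and $f=0$. \emph{Non-negative factorization} (NMF) is the same problem with $f$ the indicator function of $\{U\ge0,\ Z\ge0\}$.

\begin{definition}[$L$-smad property \cite{BSTV18}]
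We call $g$ \emph{$L$-smooth adaptable} ($L$-smad) with respect to $h$ when both functions $Lh\pm g$ are convex.
\end{definition}

\begin{assumption}\label{ass}
The function $f$ is proper and lower semicontinuous, and $f+\frac\alpha2\norm{\cdot}^2$ is convex for some $\alpha\ge0$. The function $\Psi$ is bounded below and has the KL property.
\end{assumption}
The KL property holds whenever $f$ is semi-algebraic; see \cite{ABS13}.

\subsection{BPG-MF: The Algorithm}
\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{BPG-MF} \cite{MO19}.\\
\textbf{Input.} A kernel $h$ of the form \eqref{eq:kernel} and $\lambda>0$.\\
\textbf{Initialization.} A point $x^1$ with $f(x^1)<\infty$.\\
\textbf{General Step.} For $k\ge1$, choose
\[
x^{k+1}\in\argmin_x\big\{\lambda f(x)+\act{\lambda\nabla g(x^k)-\nabla h(x^k),x}+h(x)\big\}.
\]}}
\end{center}
For $f=0$ the step reads $\nabla h(x^{k+1})=\nabla h(x^k)-\lambda\nabla g(x^k)$, which is solved by one scalar cubic equation. The values of $c_1$, $c_2$ and $\lambda$ do not affect the cost of a step.

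\subsection{Sharp Bounds for the Bregman Distance}
\begin{proposition}\label{prop:smad}
\begin{itemize}
\item[(i)] The function $g$ is $L$-smad with respect to $h$ if and only if $Lc_1\ge1$ and $Lc_2\ge\sigma$.
\item[(ii)] For all $x$ and $y$,
\begin{equation}\label{eq:sym}
D_g(y,x)\le\tfrac12S_{h_1}(y,x)+\tfrac\sigma2\norm{y-x}^2 .
\end{equation}
\end{itemize}
\end{proposition}
The proof is in Section~\ref{sec:smad}. Part (i) replaces the coefficients $(3,\norm{A}_F)$ of \cite[Proposition~2.1]{MO19} by $(1,\norm{A}_2)$. It can be inserted into both convergence theorems of \cite{MO19}, including the one for the inertial method. Part (ii) is not obtained by symmetrizing the bound in (i), since $D_{h_1}(y,x)$ can exceed $\frac12S_{h_1}(y,x)$.

\subsection{The Exact Step-Size Range for Convex Regularizers}
\begin{theorem}[Global Convergence in the Exact Range]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $(x^k)$ be generated by BPG-MF with
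\begin{equation}\label{eq:range}
\lambda\le2c_1\qquad\text{and}\qquad\nu:=\frac{c_2}{\lambda}-\frac{\sigma+\alpha}{2}>0 .
\end{equation}
\begin{itemize}
\item[(i)] We have $\Psi(x^{k+1})+\nu\norm{x^{k+1}-x^k}^2\le\Psi(x^k)$. If the sequence is bounded, in particular if $\Psi$ is coercive, then it has finite length and converges to a critical point.
\item[(ii)] For standard factorization and for NMF the sequence is always bounded:
\[
\norm{x^k}^2\le\norm{x^1}^2+\frac{11\,g(x^1)}{\nu}+2\sqrt K\Big(\norm{A}_F+\sqrt{2g(x^1)}\Big).
\]
\end{itemize}
Conversely, fix any $A$, $\Omega$ and $K$, and suppose that \eqref{eq:range} fails for $\alpha=0$. Then there is a convex semi-algebraic function $f(U,Z)=f_1(U)+f_2(Z)$ satisfying Assumption~\ref{ass} for which BPG-MF generates a bounded sequence of infinite length.
\end{theorem}
Parts (i) and (ii) are proved in Section~\ref{sec:main}, and the converse in Section~\ref{sec:examples}. For the original kernel of \cite{MO19} and convex $f$, the condition $\lambda<1$ thus becomes $\lambda\le6$ and $\lambda<2\norm{A}_F/\norm{A}_2$. If a term with an $\ell$-Lipschitz gradient is added to $g$, as in graph regularization, the proof of (i) applies with $\sigma+\ell$ in place of $\sigma$.

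\subsection{Step-Sizes Beyond Monotone Descent}
Without a regularizer the factors are free to rebalance, and this stabilizes longer steps.

\begin{theorem}[Global Convergence with Long Steps]\label{thm:large}
There is an absolute constant $C_0\ge2$ with the following property. Consider standard factorization, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:large}
\lambda\norm{x^1}^2\le4(1-\delta)\,t(x^1)\qquad\text{and}\qquad c_2\ge C_0K^{3/2}\delta^{-6}\lambda\norm{A}_F .
\end{equation}
Then $\sum_k\norm{\nabla g(x^k)}^2<\infty$, and the sequence $(x^k)$ generated by BPG-MF converges to a critical point. If $\lambda\le4(1-\delta)c_1$, the first condition in \eqref{eq:large} holds for every initial point.

Conversely, for any $A$, $K$ and $c_2$, if $\lambda\rho^2>4(c_1\rho^2+c_2)$, then $\norm{x^k}\to\infty$ for some initial point of norm $\rho$. Such $\rho$ exist whenever $\lambda>4c_1$.
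\end{theorem}
Convergence is proved in Sections~\ref{sec:lyap} and~\ref{sec:conv}, and the converse in Section~\ref{sec:examples}. The limit $\lambda/c_1=4$ is twelve times the one in \cite{MO19}. The proof adds to $g$ a concave function of $t(x)^2\norm{U^TU-ZZ^T}_*$. The component of the gradient that makes $g$ overshoot is precisely the component that reduces this imbalance, and the two effects cancel.

The choice $c_1=0$, $c_2=1$ is allowed. Hence gradient descent with step-size $\lambda$ converges whenever $\lambda\norm{x^1}^2\le4(1-\delta)$ and $\lambda\norm{A}_F\le\delta^6/(C_0K^{3/2})$.

\begin{theorem}[Global Optimality]\label{thm:global}
Consider standard factorization with fixed $c_1$, $c_2$ and $\lambda$. For almost every initial point for which \eqref{eq:range} or \eqref{eq:large} holds, BPG-MF converges to a global minimizer $\bar x$, and $\lambda\nabla^2g(\bar x)\preceq2\nabla^2h(\bar x)$.
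\end{theorem}
The proof is in Section~\ref{sec:global}.

\section{Examples}\label{sec:examples}
The following exactly solvable instances prove the two converse statements. We write $e_i$ for coordinate vectors.

\medskip\noindent\textbf{A Fixed Factor.} Let $\lambda>2c_1$ and $(i,j)\in\Omega$, and define $\rho>0$ by $(\lambda-2c_1)\rho^2=2(c_1+c_2)$. Let $f=\rho A_{ij}z$ on the affine set $\{U=\rho e_ie_1^T,\ Z=ze_1e_j^T,\ z\in\R\}$, and let $f=\infty$ elsewhere. On this set $\Psi=\frac12\rho^2z^2+\text{const}$, and the iteration is
\[
t(x^{k+1})z^{k+1}=\big(t(x^k)-\lambda\rho^2\big)z^k .
\]
At $z=\pm1$ we have $2t=\lambda\rho^2$. So the sequence started at $z^1=1$ alternates between $1$ and $-1$.

\medskip\noindent\textbf{An Invariant Line.} Let $u,v$ be leading left and right unit singular vectors of $P_\Omega A$, and put $\kappa=\norm{P_\Omega(uv^T)}^2\le1$. Let $f$ be the indicator function of $\R ue_1^T\times\R e_1v^T$. At $x=s(ue_1^T,-e_1v^T)$, the projection of $\nabla g(x)$ onto this subspace is $(\sigma+\kappa s^2)x$. If all entries are observed, then $\kappa=1$ and $\nabla g(x)$ itself equals $(\sigma+s^2)x$, so we may take $f=0$. In both cases the iterates stay on the line, and
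\begin{equation}\label{eq:line}
\nabla h(x^{k+1})=-(1-\theta_k)\nabla h(x^k),\qquad
\theta_k=\frac{(4c_1-\lambda\kappa)s_k^2+2c_2-\lambda\sigma}{t(x^k)} .
\end{equation}

Let $\lambda\le2c_1$. If $\lambda\sigma>2c_2$, some $s_1\ne0$ gives $\theta_1=0$, and hence a two-cycle. If $\lambda\sigma=2c_2$, take $s_1\neq0$ small. Then $0<\theta_k\le\min\{\frac12,4c_1s_k^2/c_2\}$, so $s_k$ alternates in sign and decreases in modulus. If $\sum s_k^2$ were finite, \eqref{eq:line} would keep $|s_k|$ away from zero, a contradiction. So the length is infinite. Together with the first example, this proves the converse in Theorem~\ref{thm:main}.

Now consider standard factorization and start on the line with $\lambda\norm{x^1}^2>4t(x^1)$. We have $1-\theta_k\ge\lambda\norm{x^k}^2/(2t(x^k))-1$. This lower bound increases with $\norm{x^k}$ and exceeds $1$ at $k=1$. Hence $\norm{\nabla h(x^k)}$ grows geometrically, which proves the converse in Theorem~\ref{thm:large}.

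\medskip\noindent\textbf{Loss of Monotonicity.} Let $M=N=K=1$, $A=0$, $f=0$ and $x^1=(\rho,z)$. As $z\to0$, the ratio $g(x^2)/g(x^1)$ tends to $(1-\lambda\rho^2/(c_1\rho^2+c_2))^2$. Within the range of Theorem~\ref{thm:large}, one step can therefore multiply the objective by almost $9$.

\section*{Conclusion and Extensions}
We found the exact step-size range of BPG-MF for convex regularizers, removed the boundedness assumption for standard and non-negative factorization, and showed that the unregularized method converges up to the larger threshold $\lambda=4c_1$. Theorem~\ref{thm:large} is sharp only in the quartic coefficient. We do not expect its condition on $c_2$ to be optimal, and it does not assert finite length. It remains open whether $\lambda<4c_1$ and $\lambda\norm{A}_2<2c_2$ already suffice; by \eqref{eq:line}, neither constant could be increased. Long steps for the inertial method of \cite{MO19,MOPS20} are not treated here.

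\appendix
\section{Overview of the Results}
\begin{center}
\begin{tabular}{ll}
\toprule
Content & Section\\
\midrule
Curvature bounds and Proposition~\ref{prop:smad} & \ref{sec:smad}\\
Descent, boundedness and Theorem~\ref{thm:main} & \ref{sec:main}\\
Theorem~\ref{thm:large}: square-summable gradients & \ref{sec:lyap}\\
Theorem~\ref{thm:large}: convergence of the iterates & \ref{sec:conv}\\
Unstable fixed points and Theorem~\ref{thm:global} & \ref{sec:global}\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical Lemmas and Proofs}
We write $\Phi(x)=UZ$ and $\nabla^2\phi(x)[\Delta]=\act{\Delta,\nabla^2\phi(x)\Delta}$. We often use
\[
\norm{\Phi(\Delta)}\le\tfrac12\norm{\Delta}^2,\qquad
\norm{D\Phi(x)\Delta}\le\norm{x}\norm{\Delta},\qquad
\nabla^2h_1(x)[\Delta]=\norm{x}^2\norm{\Delta}^2+2\act{x,\Delta}^2 .
\]
When a single step $x\mapsto x^+$ is considered, we abbreviate $\Delta=x^+-x$, $G=\nabla g(x)$, $t=t(x)$ and $p=\nabla h(x)=tx$. A superscript $+$ denotes the value at $x^+$.

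\subsection{Proof of Proposition~\ref{prop:smad}}\label{sec:smad}
\begin{lemma}\label{lem:hess}
Let $g_0(x)=\frac12\norm{P_\Omega(UZ)}^2$. For all $x$ and $\Delta$,
\[
-\tfrac12\norm{x}^2\norm{\Delta}^2\le\nabla^2g_0(x)[\Delta]\le\norm{x}^2\norm{\Delta}^2+\tfrac12\act{x,\Delta}^2 .
\]
\end{lemma}
\begin{proof}
For $\Delta=(H_1,H_2)$ we have
\[
\nabla^2g_0(x)[\Delta]=\norm{P_\Omega(H_1Z+UH_2)}^2+2\act{P_\Omega(UZ),H_1H_2},
\]
which gives the lower bound. Let $u,p$ be the $i$-th rows of $U,H_1$, and let $z,q$ be the $j$-th columns of $Z,H_2$, all viewed as vectors in $\R^K$. An entry $(i,j)\in\Omega$ contributes
\[
\act{p,z}^2+\act{u,q}^2+2\act{u,p}\act{z,q}+2z^T\big(pu^T+up^T-\act{u,p}I\big)q .
\]
The eigenvalues of the matrix in brackets lie in $\{\pm\norm{u}\norm{p},-\act{u,p}\}$. So the contribution is at most
\[
\norm{p}^2\norm{z}^2+\norm{u}^2\norm{q}^2+2\act{u,p}\act{z,q}+2\norm{u}\norm{p}\norm{z}\norm{q}.
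\]
This number is non-negative, so we may sum it over all $(i,j)$. By Cauchy--Schwarz, the sum is at most
\[
\norm{H_1}^2\norm{Z}^2+\norm{U}^2\norm{H_2}^2+2\act{U,H_1}\act{Z,H_2}+2\norm{U}\norm{H_1}\norm{Z}\norm{H_2}.
\]
The third term is at most $\frac12\act{x,\Delta}^2$, and the fourth is at most $\norm{U}^2\norm{H_1}^2+\norm{Z}^2\norm{H_2}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smad}]
Up to a constant, $g-g_0$ is the quadratic form $-\act{P_\Omega A,UZ}$. Its Hessian has extreme eigenvalues $\pm\sigma$.

(i) Lemma~\ref{lem:hess} gives $\pm\nabla^2g\preceq\nabla^2h_1+\sigma I$, which proves sufficiency. Conversely, let $Lh-g$ be convex. The Hessian at $x=0$ gives $Lc_2\ge\sigma$. Taking $(i,j)\in\Omega$, $x=(\rho e_ie_1^T,0)$ and $\Delta=(0,e_1e_j^T)$ gives $\rho^2\le L(c_1\rho^2+c_2)$ for all $\rho$. Hence $Lc_1\ge1$.

(ii) It suffices to show $2D_{g_0}(y,x)\le S_{h_1}(y,x)$. By homogeneity, assume that $\Delta=y-x$ has norm $1$. Put $m=(x+y)/2$, $\mu=\act{m,\Delta}$ and $\phi(s)=g_0(m+s\Delta)=\sum_{i=0}^4a_is^i$. Then $a_4=g_0(\Delta)\le\frac18$, and
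\[
2D_{g_0}(y,x)=2\big[\phi(\tfrac12)-\phi(-\tfrac12)-\phi'(-\tfrac12)\big]=2a_2-a_3+a_4=\phi''(-\tfrac16)+\tfrac23a_4 .
\]
Lemma~\ref{lem:hess} at the point $m-\Delta/6$ bounds this by
\[
\norm{m-\Delta/6}^2+\tfrac12(\mu-\tfrac16)^2+\tfrac1{12}=\norm{m}^2+\tfrac12\mu^2-\tfrac12\mu+\tfrac18 .
\]
Direct expansion gives $S_{h_1}(y,x)=\norm{m}^2+2\mu^2+\frac14$. This exceeds the last expression by $\frac32(\mu+\frac16)^2+\frac1{12}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
For a symmetric orthogonal matrix $\Theta\in\R^{K\times K}$, let $T_\Theta(U,Z)=(U\Theta,-\Theta Z)$. This is a self-adjoint orthogonal map, and
\begin{equation}\label{eq:T}
\act{T_\Theta x,x}=\act{\Theta,U^TU-ZZ^T},\qquad
\Phi(T_\Theta x)=-\Phi(x),\qquad
\act{T_\Theta x,\nabla g(x)}=0 .
\end{equation}
The last identity holds because $D\Phi(x)T_\Theta x=0$. Define the \emph{imbalance}
\[
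b(x)=\max_\Theta\act{T_\Theta x,x}=\norm{U^TU-ZZ^T}_* .
\]

\begin{lemma}\label{lem:bal}
We have $0\le\norm{x}^2-b(x)\le2\sqrt K\norm{UZ}$. If $x\ge0$, this remains true when the maximum defining $b$ is restricted to diagonal $\Theta$.
\end{lemma}
\begin{proof}
The left inequality is clear. The Powers--St{\o}rmer inequality \cite{PS70} states that $\norm{P^2-Q^2}_*\ge\norm{P-Q}_F^2$ for positive semidefinite $P$ and $Q$. With $P=(U^TU)^{1/2}$ and $Q=(ZZ^T)^{1/2}$ it gives
\[
\norm{x}^2-b(x)\le2\tr(PQ)\le2\sqrt K\norm{PQ}=2\sqrt K\norm{UZ}.
\]
For diagonal $\Theta$, let $u_l$ be the columns of $U$ and $z_l$ the rows of $Z$. The difference is then $2\sum_l\min\{\norm{u_l}^2,\norm{z_l}^2\}\le2\sum_l\norm{u_l}\norm{z_l}$. Non-negativity gives $\sum_l\norm{u_l}^2\norm{z_l}^2\le\norm{UZ}^2$, and Cauchy--Schwarz finishes the proof.
\end{proof}

We also use \cite[Theorem~2.9]{ABS13}, which states the following. Let $\Psi$ be proper and lower semicontinuous with the KL property. Suppose that, for some $\nu,C>0$,
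\begin{itemize}
\item[(H1)] $\Psi(x^{k+1})+\nu\norm{x^{k+1}-x^k}^2\le\Psi(x^k)$ for all $k$;
\item[(H2)] for all $k$, some element of $\partial\Psi(x^{k+1})$ has norm at most $C\norm{x^{k+1}-x^k}$;
\item[(H3)] $x^k\to\bar x$ and $\Psi(x^k)\to\Psi(\bar x)$ along a subsequence.
\end{itemize}
Then $(x^k)$ has finite length and converges to $\bar x$, which is critical.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The subproblems have solutions because $c_1>0$. Their optimality condition is $v^+:=-G-(p^+-p)/\lambda\in\partial f(x^+)$. Hence $f(x)\ge f(x^+)-\act{v^+,\Delta}-\frac\alpha2\norm{\Delta}^2$. With \eqref{eq:sym} we obtain
\begin{align*}
\Psi(x)-\Psi(x^+)&\ge\tfrac1\lambda S_h(x^+,x)-D_g(x^+,x)-\tfrac\alpha2\norm{\Delta}^2\\
&\ge\big(\tfrac{c_1}\lambda-\tfrac12\big)S_{h_1}(x^+,x)+\nu\norm{\Delta}^2 .
\end{align*}
This gives (H1). Let the sequence be bounded. Then $v^++\nabla g(x^+)\in\partial\Psi(x^+)$ has norm $O(\norm{\Delta})$, which is (H2). Let $\bar x$ be a cluster point. The subgradients $v^k$ are bounded, and
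\[
f(x^k)\le f(\bar x)+\act{v^k,x^k-\bar x}+\tfrac\alpha2\norm{x^k-\bar x}^2 .
\]
Together with lower semicontinuity this gives (H3).

(ii) Let $T=T_\Theta$, with $\Theta$ diagonal in the case of NMF, and put $\xi=p^+-p+\lambda G$. By \eqref{eq:T},
\[
\act{Tp^+,p^+}-\act{Tp,p}\le2t\act{Tx,\xi}+\norm{p^+-p}^2 .
\]
We claim that $\act{Tx,\xi}\le\lambda(g(x)-g(x^+))$. For standard factorization $\xi=0$. For NMF the optimality condition says that $\xi\ge0$ and $\act{\xi,x^+}=0$. So
\[
\act{Tx,\xi}\le\act{x,\xi}=-\act{\Delta,\xi}=\lambda\big(g(x)-g(x^+)\big)+\lambda D_g(x^+,x)-S_h(x^+,x),
\]
and the claim follows from \eqref{eq:sym} and \eqref{eq:range}.

It suffices to bound $\norm{x^m}$ at indices with $\norm{x^m}=\max_{k\le m}\norm{x^k}$. On the ball of that radius, $t\le t(x^m)$ and $\nabla h$ is $3t(x^m)$-Lipschitz. Summing over $k<m$ and dividing by $t(x^m)^2$ gives
\[
\act{Tx^m,x^m}\le\norm{x^1}^2+\frac{2\lambda}{c_2}g(x^1)+9\sum_k\norm{x^{k+1}-x^k}^2\le\norm{x^1}^2+\frac{11g(x^1)}{\nu}.
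\]
Now maximize over $\Theta$, and use Lemma~\ref{lem:bal} with $\norm{U^mZ^m}\le\norm{A}_F+\sqrt{2g(x^1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}, Part I: Square-Summable Gradients}\label{sec:lyap}
From now on we consider standard factorization. Dividing $h$ by $\lambda$, we assume $\lambda=1$. If $c_1\ge\frac12$, the result follows from Theorem~\ref{thm:main}, so we assume $c_1<\frac12$. Put
\[
d=\delta/2,\qquad a=\norm{A}_F,\qquad n=\norm{x}^2,\qquad R=UZ-A,\qquad\mathcal D=\{x:n\le4(1-d)t\}.
\]
Then $\norm{G}^2\le n\norm{R}^2$ and $\norm{p}^2=nt^2$. Define $\chi:[0,\infty)\to[c_2^2,\infty)$ by
\[
\chi\big(n(c_1n+c_2)^2\big)=\tfrac32c_1n^2+c_2n+c_2^2 .
\]
Differentiating in $n$ gives $\chi'(nt^2)=1/t$, so $\chi$ is increasing and concave. We use two energies and a small parameter:
\[
E(x)=\chi(t^2n),\qquad
\Lambda(x)=\chi(t^2b)+\frac{g(x)}{1-d},\qquad
\eps(x)=\frac{\sqrt K(\norm{R}+a)}{t},
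\]
where $b=b(x)$. Lemma~\ref{lem:bal} gives $n-b\le2\eps t$.

\begin{lemma}\label{lem:E}
Let $x\in\mathcal D$. Then $t^2\le E\le7t^2$ and
\begin{equation}\label{eq:E}
E^+-E\le-4d\norm{R}^2+4a\norm{R}.
\end{equation}
If also $\eps\le1$, then $(1-\eps)t\le1/\chi'(t^2b)\le t$ and $|\Lambda-E|\le6\eps E$.
\end{lemma}
\begin{proof}
The bounds on $E$ follow from $c_1\le\frac12$ and $n\le4t$. Since $\act{x,G}=2\act{R+A,R}$,
\[
\norm{p^+}^2-\norm{p}^2=-4t\act{R+A,R}+\norm{G}^2\le(n-4t)\norm{R}^2+4ta\norm{R}.
\]
Concavity of $\chi$ gives \eqref{eq:E}.

Write $t^2b=\hat t^2\hat n$ with $\hat t=c_1\hat n+c_2=1/\chi'(t^2b)$. From $b\le n$ we get $\hat n\le n$, hence $\hat t\le t$, hence $\hat n\ge b$. So $n-\hat n\le2\eps t$ and $t-\hat t\le\eps t$. As $dE/dn=3c_1n+c_2\le3t$, we obtain $0\le E-\chi(t^2b)\le6\eps t^2$. Finally, $0\le g/(1-d)\le\norm{R}^2\le\eps^2t^2$.
\end{proof}

Thus $E$ decreases when the residual is large; this is the norm decrease familiar from \cite{LBDSG20,WCZT22}. The next lemma handles small residuals.

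\begin{lemma}\label{lem:Lambda}
There is an absolute constant $c\in(0,1)$ such that, if $x\in\mathcal D$ and $\eps(x)\le cd^2$, then
\[
\Lambda^+\le\Lambda-\frac{d}{2t}\norm{G}^2 .
\]
\end{lemma}
\begin{proof}
All implied constants are absolute, and $\eps=\eps(x)$ is small.

\emph{The step is almost Euclidean.} We have $\norm{G}\le2\eps t^{3/2}$. The identity
\[
-\act{G,\Delta}=S_h(x^+,x)=\tfrac12(t+t^+)\norm{\Delta}^2+\tfrac{c_1}2(n^+-n)^2
\]
gives $\norm{\Delta}\le2\norm{G}/t=O(\eps\sqrt t)$. Both $|n^+-n|$ and $|b^+-b|$ are at most $\norm{\Delta}\norm{x+x^+}=O(\eps t)$. Therefore $t^+=(1+O(\eps))t$ and $n^+-b^+=O(\eps t)$.

Choose $\Theta_0$ attaining $b(x)$. Then $\norm{x-T_{\Theta_0}x}^2=2(n-b)$, and \eqref{eq:T} gives
\[
|\act{x,G}|=|\act{x-T_{\Theta_0}x,G}|\le2\sqrt{\eps t}\,\norm{G}.
\]
So $\norm{p^+}^2-\norm{p}^2=O(\sqrt\eps\,t^{3/2}\norm{G})$. Since $d(nt^2)/dn\ge t^2$, it follows that $n^+-n=O(\sqrt{\eps/t}\,\norm{G})$. From $-G=t\Delta+(t^+-t)x^+$ we conclude
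\begin{equation}\label{eq:almost}
t\Delta=-G+O(\sqrt\eps\,\norm{G}).
\end{equation}

\emph{Change of the imbalance.} Choose $\Theta$ attaining $b(x^+)$, at the \emph{new} point, and let $T=T_\Theta$. Decompose $G=G_++G_-$ orthogonally with $TG_\pm=\pm G_\pm$. By \eqref{eq:T},
\[
(t^+)^2b^+=\act{Tp^+,p^+}=\act{Tp,p}+\act{TG,G}\le t^2b+\norm{G}^2-2\norm{G_-}^2 .
\]
Concavity of $\chi$ and Lemma~\ref{lem:E} give
\begin{equation}\label{eq:chi}
t\big[\chi((t^+)^2b^+)-\chi(t^2b)\big]\le\norm{G}^2-2\norm{G_-}^2+O(\eps)\norm{G}^2 .
\end{equation}

\emph{Change of the objective.} Let $\tilde x=(x^++Tx^+)/2$. Then $\norm{x^+-\tilde x}^2=(n^+-b^+)/2=O(\eps t)$, and $\norm{\tilde x}^2\le n^+\le4(1-d)t+O(\eps t)$. By \eqref{eq:T}, $\Phi$ vanishes on the fixed space of $T$. That space contains $\tilde x$ and $G_+$, so $D\Phi(\tilde x)G_+=0$. Since $\Phi(x^+)-\Phi(x)=D\Phi(x^+-\Delta/2)\Delta$, equation \eqref{eq:almost} gives
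\[
t\big(\Phi(x^+)-\Phi(x)\big)=-D\Phi(\tilde x)G_-+O(\sqrt{\eps t}\,\norm{G}).
\]
Insert this and \eqref{eq:almost} into the exact expansion
\[
g(x^+)-g(x)=\act{G,\Delta}+\act{R,\Phi(\Delta)}+\tfrac12\norm{\Phi(x^+)-\Phi(x)}^2 .
\]
As $\norm{R}\le\eps t$, the result is
\begin{equation}\label{eq:g}
t\big[g(x^+)-g(x)\big]\le-\norm{G}^2+2(1-d)\norm{G_-}^2+O(\sqrt\eps)\norm{G}^2 .
\end{equation}

Divide \eqref{eq:g} by $1-d\ge\frac12$ and add \eqref{eq:chi}. The terms in $\norm{G_-}^2$ cancel, and we obtain $t(\Lambda^+-\Lambda)\le(-d+O(\sqrt\eps))\norm{G}^2$. The claim follows for small $c$.
\end{proof}

\begin{proposition}\label{prop:sum}
If \eqref{eq:large} holds with $C_0$ large enough, then $(x^k)$ is bounded and $\sum_k\norm{\nabla g(x^k)}^2<\infty$.
\end{proposition}
\begin{proof}
A subscript $k$ denotes the value at $x^k$. Put
\[
\eps_1=cd^2,\qquad\omega=\frac{d\eps_1^2}{14K},\qquad\eps_0=\frac{3\sqrt Ka}{dc_2}.
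\]
Choose $C_0$ so that \eqref{eq:large} implies $\eps_0\le\omega/28$. Then
\[
q:=\frac{(1+\eps_0)(1+6\eps_0)}{1-6\eps_0}\le1+\frac\omega2 .
\]
Call $k$ \emph{calm} if $\norm{R_k}\le2a/d$, and \emph{wild} if $\eps(x^k)>\eps_1$. For $x^k\in\mathcal D$, Lemma~\ref{lem:E} gives three facts.
\begin{itemize}
\item[(a)] If $k$ is calm, then $\eps(x^k)\le\eps_0$. So $k$ is not wild, $|\Lambda_k-E_k|\le6\eps_0E_k$, and $E_{k+1}\le E_k+a^2/d\le(1+\eps_0)E_k$.
\item[(b)] If $k$ is not calm, then $E_{k+1}\le E_k-2d\norm{R_k}^2$.
\item[(c)] If $k$ is wild, then it is not calm, so $\norm{R_k}\ge a$ and $\norm{R_k}\ge\eps_1t_k/(2\sqrt K)$. By (b), $E_{k+1}\le(1-\omega)E_k$.
\end{itemize}

We show by induction that all iterates lie in $\mathcal D$. Suppose that $x^1,\dots,x^m\in\mathcal D$, and let $k<k'\le m$ be consecutive calm indices. If no wild index lies between them, Lemma~\ref{lem:Lambda} gives $\Lambda_{k'}\le\Lambda_k$. Otherwise, (a)--(c) give
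\begin{equation}\label{eq:drop}
\Lambda_{k'}\le q(1-\omega)\Lambda_k\le(1-\omega/2)\Lambda_k .
\end{equation}
So $\Lambda$ is non-increasing along the calm indices up to $m$. At all other indices $E$ does not increase. Applying (a) at the first and last calm index, if there are any, we obtain $E_{m+1}\le qE_1\le(1+\omega)E_1$.

If $n_{m+1}\le n_1$, then $x^{m+1}\in\mathcal D$ because $n/t$ increases with $n$. Otherwise, $dE/dn\ge t$ gives $t_1(n_{m+1}-n_1)\le\omega E_1\le7\omega t_1^2$. Hence
\[
n_{m+1}\le(4-8d+7\omega)t_1\le4(1-d)t_{m+1}.
\]
This completes the induction, and the bound on $E$ shows that the sequence is bounded.

If only finitely many indices are calm, (b) gives $\sum\norm{R_k}^2<\infty$, which implies the claim. Otherwise, \eqref{eq:drop} and $\Lambda\ge c_2^2$ show that only finitely many indices are wild. The claim then follows by summing Lemma~\ref{lem:Lambda}.
\end{proof}

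\subsection{Proof of Theorem~\ref{thm:large}, Part II: Convergence of the Iterates}\label{sec:conv}
It remains to rule out an endless drift along the critical set, which may be singular. A \emph{model function} is a function $\psi(w)=\frac12\norm{PQ}^2$ of a pair of matrices $w=(P,Q)$ of any compatible sizes, possibly empty. Note that $\nabla^2\psi(0)=0$.

\begin{lemma}\label{lem:model}
Let $\bar w$ be a zero of a model function $\psi$. There are smooth local coordinates $(y,z,v)$, centered at $\bar w$, in which $\psi=\frac12\norm{z}^2+\psi_1(v)$ for a model function $\psi_1$. If $\bar w\ne0$, then $\psi_1$ has smaller inner dimension than $\psi$.
\end{lemma}
\begin{proof}
Let $\bar w\ne0$. After transposing and permuting if necessary, the first column $u$ of $P$ is nonzero near $\bar w$. Write $P=(u,P_2)$, and let $Q_2$ be $Q$ without its first row. Let the columns of $V(u)$ be an orthonormal basis of $u^\perp$ that depends smoothly on $u$. Then
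\[
u,\quad u^TP_2,\quad z=u^TPQ/\norm{u},\quad V(u)^TP_2,\quad Q_2
\]
are local coordinates, and $\psi=\frac12\norm{z}^2+\frac12\norm{(V(u)^TP_2)Q_2}^2$. Repeat with the smaller pair until it vanishes at the base point. The coordinates that do not appear in $\psi$, translated to zero, form $y$.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $\bar x$ be a critical point of $g$. There are smooth local coordinates $(y,z,w)$, centered at $\bar x$, in which
\[
g=g(\bar x)+\psi(w)+\varrho(y,z,w).
\]
Here $\psi$ is a model function, $\varrho=O(\norm{z}^2)$, and $\nabla^2_{zz}\varrho(0)$ is invertible. If $\nabla^2g(\bar x)\succeq0$, then $\bar x$ is a global minimizer.
\end{lemma}
\begin{proof}
Write $X=UZ$. Criticality means $\bar U^T(A-\bar X)=0$ and $(A-\bar X)\bar Z^T=0$. So $\bar X$ and $A-\bar X$ have orthogonal column spaces and orthogonal row spaces. In suitable orthonormal bases,
\[
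\bar X=\diag(\Sigma_1,0),\qquad A=\diag(\Sigma_1,A'),\qquad A'=\diag(\Sigma_2,0),
\]
where $\Sigma_1=\diag(\sigma_i)_{i\in I_1}$ and $\Sigma_2=\diag(\sigma_j)_{j\in I_2}$ are positive definite. The rows of $\bar U$ and the columns of $\bar Z$ indexed by $I_2$ vanish.

Let $r=|I_1|$. Split $U$ into its first $r$ rows $U_1$ and the rest $U_2$, split the columns of $Z$ likewise, and put $X^{ij}=U_iZ_j$. Near $\bar x$, the matrix $I-Z_1(X^{11})^{-1}U_1$ is a projection of rank $K-r$. Write it as $F_1F_2$ with $F_2F_1=I_{K-r}$, smoothly in $(U_1,Z_1)$, and put $\hat P=U_2F_1$ and $\hat Q=F_2Z_2$. For fixed $(U_1,Z_1)$, the linear maps $U_2\mapsto(X^{21},\hat P)$ and $Z_2\mapsto(X^{12},\hat Q)$ are invertible. The map $(U_1,Z_1)\mapsto X^{11}$ is a submersion. So $X^{11},X^{12},X^{21},\hat P,\hat Q$ extend to a system of local coordinates, in which
\[
2g=\norm{X^{11}-\Sigma_1}^2+\norm{X^{12}}^2+\norm{X^{21}}^2+\norm{X^{21}(X^{11})^{-1}X^{12}+\hat P\hat Q-A'}^2 .
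\]

Let $P'$ consist of the rows of $\hat P$ indexed by $I_2$, and $P$ of the other rows. Split the columns of $\hat Q$ into $Q'$ and $Q$ in the same way. Put $z'=(X^{11}-\Sigma_1,X^{12},X^{21},P',Q')$. At $\bar x$ we have $z'=0$ and $\bar P\bar Q=0$, and near $\bar x$,
\[
g=g(\bar x)+\tfrac12\norm{PQ}^2+O(\norm{z'}^2).
\]
At $\bar x$, the quadratic part of $g$ in $z'$ is a direct sum of positive squares and of the forms
\begin{align}
&\tfrac12(X_{ij}^2+X_{ji}^2)-(\sigma_j/\sigma_i)X_{ij}X_{ji}&&(i\in I_1,\ j\in I_2),\label{eq:f1}\\
&\tfrac12\norm{\bar Q^Tp_j}^2+\tfrac12\norm{\bar Pq_j}^2-\sigma_j\act{p_j,q_j}&&(j\in I_2).\label{eq:f2}
\end{align}
Here $X_{ij}$ are entries of $X$, and $p_j,q_j\in\R^{K-r}$ are the rows of $P'$ and the columns of $Q'$.

A vector in the kernel of \eqref{eq:f2} satisfies $\sigma_jq_j=\bar Q\bar Q^Tp_j$ and $\sigma_jp_j=\bar P^T\bar Pq_j$. Since $\bar P\bar Q=0$, it is zero. The form \eqref{eq:f1} is degenerate only when $\sigma_i=\sigma_j$. We remove these degeneracies by symmetry. Let $\mathcal S$ be the submanifold on which $X_{ij}+X_{ji}=0$ for all such pairs; there \eqref{eq:f1} equals $2X_{ij}^2$. Let $\Xi=\sum\theta_{ij}(e_je_i^T-e_ie_j^T)$, summed over these pairs and regarded as a matrix of size $M$ or $N$. The maps $(U,Z)\mapsto(e^\Xi U,Ze^{-\Xi})$ preserve $g$. At $\bar x$ they change $X_{ij}+X_{ji}$ by $2\sigma_i\theta_{ij}$ to first order. So the $\theta_{ij}$ and the coordinates on $\mathcal S$ form local coordinates, and $g$ does not depend on the $\theta_{ij}$.

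Finally, apply Lemma~\ref{lem:model} to $\frac12\norm{PQ}^2$ at $(\bar P,\bar Q)$. Let $z$ consist of its squared variables and the remaining components of $z'$. Let $w$ be the argument of its model function, and let $y$ collect all other coordinates. This gives the stated form.

Suppose that $\nabla^2g(\bar x)\succeq0$. Then \eqref{eq:f1} forces $\sigma_j\le\sigma_i$ for all $i\in I_1$ and $j\in I_2$. If $r<K$ and $I_2\ne\emptyset$, then $\bar P$ or $\bar Q^T$ has a nonzero kernel vector. Take it as $q_j$ or $p_j$, respectively, and take a small positive multiple of it as the other vector. This makes \eqref{eq:f2} negative. Hence $r=K$ or $I_2=\emptyset$, and $\bar X$ is optimal by the Eckart--Young theorem.
\end{proof}

The next lemma bounds the length of perturbed gradient curves of a model function. The bound is \emph{linear} in the perturbation, which allows us to absorb errors that are merely summable.

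\begin{lemma}\label{lem:stable}
Let $\psi$ be a model function and let $W$ be symmetric positive definite. There is $C>0$ such that every absolutely continuous curve $w$ on any interval $[0,\bar\tau]$, with defect $e=\dot w+W\nabla\psi(w)$, satisfies
\[
\int\norm{\nabla\psi(w)}\le C\Big(\norm{w(0)}+\int\norm{e}\Big).
\]
\end{lemma}
\begin{proof}
We use induction on the inner dimension. The case $\psi\equiv0$ is trivial.

\emph{Step 1: near a zero $\bar w\ne0$.} Use the coordinates $\xi=(y,z,v)$ of Lemma~\ref{lem:model}, and consider a curve in a small neighborhood of $\bar w$. Let $o(1)$ denote factors that tend to zero with the diameter of the neighborhood. Freezing the metric at $\bar w$ gives
\[
\dot\xi=-\bar W(0,z,\nabla\psi_1(v))+e',\qquad
\norm{e'}\le C\norm{e}+o(1)\big(\norm{z}+\norm{\nabla\psi_1(v)}\big),
\]
with $\bar W$ constant, symmetric and positive definite. Subscripts denote its blocks. Put $\tilde v=v-\bar W_{vz}\bar W_{zz}^{-1}z$. Since $\nabla^2\psi_1(0)=0$, we have $\nabla\psi_1(v)=\nabla\psi_1(\tilde v)+o(1)\norm{z}$. Therefore
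\[
\dot{\tilde v}=-(\bar W_{vv}-\bar W_{vz}\bar W_{zz}^{-1}\bar W_{zv})\nabla\psi_1(\tilde v)+O(\norm{e'})+o(1)\norm{z}.
\]
The Schur complement is positive definite, so the induction hypothesis gives
\[
\int\norm{\nabla\psi_1(v)}\le C\Big(\norm{\xi(0)}+\int\norm{e'}\Big)+o(1)\int\norm{z}.
\]
For some $\gamma>0$ we also have $\frac{d}{d\tau}\norm{z}\le-\gamma\norm{z}+C\norm{\nabla\psi_1(v)}+\norm{e'}$ almost everywhere. Integrate this, combine the two estimates, and absorb the $o(1)$ terms. The result is
\[
\int\norm{\nabla\psi(w)}\le C\Big(\norm{w(0)-\bar w}+\int\norm{e}\Big).
\]
The length of the curve obeys a bound of the same form. So a curve for which the right-hand side is small enough cannot leave the neighborhood.

\emph{Step 2: compactness and scaling.} Cover the zeros of norm one by finitely many sufficiently small neighborhoods. This yields $\eta>0$ such that
\begin{equation}\label{eq:cone}
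\psi(w(0))\le\eta\norm{w(0)}^4\ \text{ and }\ \int\norm{e}\le\eta\norm{w(0)}
\quad\Longrightarrow\quad\int\norm{\nabla\psi(w)}\le\norm{w(0)}
\end{equation}
when $\norm{w(0)}=1$. Replacing $w(\tau)$ by $sw(s^2\tau)$ multiplies $\norm{w(0)}$ and both integrals by $s$. So \eqref{eq:cone} holds whenever $w(0)\ne0$.

\emph{Step 3: an arbitrary curve.} The space has dimension at least two, so the image of the curve is a null set. After an arbitrarily small translation, and by continuity of both sides of the claim, we may assume that the curve avoids $0$.

Open a time interval when the curve first meets the closed cone $\{\psi\le\eta\norm{\cdot}^4\}$, say at time $\tau_0$. Close it when the defect accumulated since $\tau_0$ reaches $\eta\norm{w(\tau_0)}$, and repeat. There are finitely many intervals, because $\norm{w}$ is bounded away from zero. Only the last can be incomplete. Let $\tau'$ be its starting time if it is incomplete, and $\tau'=\bar\tau$ otherwise.

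On each complete interval, \eqref{eq:cone} bounds both $\int\norm{\nabla\psi}$ and the length by $C\int\norm{e}$. Outside the intervals, the curve is outside the cone. There Euler's identity $\act{w,\nabla\psi}=4\psi$ shows that $|w|_W=\act{w,W^{-1}w}^{1/2}$ satisfies
\[
\frac{d}{d\tau}|w|_W\le-\frac{4\psi(w)}{|w|_W}+C\norm{e}\le-\gamma'\norm{\nabla\psi(w)}+C\norm{e}
\]
for some $\gamma'>0$. Adding these estimates gives
\[
\norm{w(\tau')}+\int_0^{\tau'}\norm{\nabla\psi(w)}\le C\Big(\norm{w(0)}+\int\norm{e}\Big).
\]
By \eqref{eq:cone}, the incomplete interval contributes at most $\norm{w(\tau')}$.
\end{proof}

\begin{proof}[Proof of convergence in Theorem~\ref{thm:large}]
Put $\gamma_k=\norm{\nabla g(x^k)}$. By Proposition~\ref{prop:sum}, $\sum\gamma_k^2<\infty$ and there is a cluster point $\bar x$, which is critical. Also $\norm{x^{k+1}-x^k}\le\gamma_k/c_2\to0$.

Use the coordinates $\xi=(y,z,w)$ of Lemma~\ref{lem:normal}, and put $\zeta=(y,w)$. Near $\bar x$ we have
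\[
\nabla_\xi g=(0,J(\zeta)z,\nabla\psi(w))+O(\norm{z}^2),
\]
with $J$ smooth and invertible. In particular, $\norm{z}+\norm{\nabla\psi(w)}=O(\norm{\nabla g})$. The iteration satisfies $x^+=x-\nabla^2h(x)^{-1}G+O(\norm{G}^2)$. In the new coordinates this becomes
\[
\xi_{k+1}=\xi_k-W(\zeta_k)\big(0,J(\zeta_k)z_k,\nabla\psi(w_k)\big)+O(\gamma_k^2),
\]
where $W$ is smooth, symmetric and positive definite.

The variable $z_k$ may oscillate and is only known to be square-summable. We eliminate its first-order effect on $\zeta_k$. Put $\tilde\zeta=(\tilde y,\tilde w)=\zeta-Y(\zeta)z$, where the smooth matrix function $Y$ is still to be chosen and $Y_w$ denotes its rows belonging to $w$. Then
\[
\tilde\zeta_{k+1}-\tilde\zeta_k=-(W_{\zeta z}-YW_{zz})Jz_k-(W_{\zeta w}-YW_{zw})\nabla\psi(w_k)+O(\gamma_k^2),
\]
with all matrices evaluated at $\zeta_k$. Moreover, $\nabla\psi(w)=\nabla\psi(\tilde w)+\nabla^2\psi(w)Y_wz+O(\norm{z}^2)$. We therefore require
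\[
(W_{\zeta z}-YW_{zz})J+(W_{\zeta w}-YW_{zw})\nabla^2\psi(w)Y_w=0 .
\]
At $\zeta=0$ the second term vanishes, and what remains is a non-singular linear equation with solution $Y=W_{\zeta z}W_{zz}^{-1}$. The implicit function theorem gives a smooth solution $Y(\zeta)$ nearby. With this choice,
\begin{equation}\label{eq:slow}
\tilde\zeta_{k+1}-\tilde\zeta_k=-\tilde W(\zeta_k)\nabla\psi(\tilde w_k)+O(\gamma_k^2),\qquad\tilde W=W_{\zeta w}-YW_{zw}.
\end{equation}
The $w$-rows of $\tilde W(0)$ form a Schur complement $W_0$, which is symmetric positive definite.

Suppose that $l$ is large and that $x^l,\dots,x^m$ lie in a small neighborhood $\mathcal U$ of $\bar x$. Then $x^{m+1}$ lies in a slightly larger one. Interpolate $\tilde w_l,\dots,\tilde w_{m+1}$ linearly, with unit time per step. On the $k$-th segment, by \eqref{eq:slow} and $\nabla^2\psi(0)=0$, both $\nabla\psi(\tilde w)-\nabla\psi(\tilde w_k)$ and the defect $\dot{\tilde w}+W_0\nabla\psi(\tilde w)$ have norm at most
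\[
o(1)\norm{\nabla\psi(\tilde w_k)}+O(\gamma_k^2).
\]
Here $o(1)$ tends to zero with the diameter of $\mathcal U$. Apply Lemma~\ref{lem:stable} with $W_0$, and fix $\mathcal U$ small enough to absorb these terms. This gives
\[
\sum_{k=l}^m\norm{\nabla\psi(\tilde w_k)}\le C\Big(\norm{\xi_l}+\sum_{k\ge l}\gamma_k^2\Big).
\]
With \eqref{eq:slow} and $\norm{z_{m+1}}=O(\gamma_{m+1})$, we conclude that
\[
\norm{\xi_{m+1}}\le C\Big(\norm{\xi_l}+\sum_{k\ge l}\gamma_k^2+\sup_{k\ge l}\gamma_k\Big),
\]
where $C$ does not depend on $l$ or $m$. The right-hand side tends to zero as $l\to\infty$ along a subsequence with $x^l\to\bar x$. For such $l$, induction on $m$ keeps the sequence in $\mathcal U$, and the same bound then shows that $x^k\to\bar x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{sec:global}
Let $\mathcal T=(\nabla h)^{-1}\circ(\nabla h-\lambda\nabla g)$ be the iteration map. It is smooth, but for our step-sizes it need not be invertible.

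\begin{lemma}\label{lem:null}
Under \eqref{eq:range} or \eqref{eq:large}, the preimage under $\mathcal T$ of a null set is a null set.
\end{lemma}
\begin{proof}
It suffices to show that the polynomial $\det(\nabla^2h-\lambda\nabla^2g)$ is not identically zero, since $\mathcal T$ is a local diffeomorphism off its zero set. Under \eqref{eq:large} we have $c_2>\lambda\sigma$, so it is nonzero at the origin.

Under \eqref{eq:range} we have $c_1>0$. By considering the leading coefficient along a ray, it suffices to find $x$ at which $c_1\nabla^2h_1-\lambda\nabla^2g_0$ is invertible. At $x=(e_1e_1^T,0)$ its eigenvalues lie in $\{3c_1,c_1,c_1-\lambda\}$, which settles the case $\lambda\ne c_1$. At $x=(e_1e_1^T,e_1e_1^T)$, expanding the formula in Lemma~\ref{lem:hess} gives
\[
\nabla^2g_0(x)[\Delta]\le\norm{\Delta}^2+\act{x,\Delta}^2=\tfrac12\nabla^2h_1(x)[\Delta],
\]
which settles the case $\lambda=c_1$.
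\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
At a critical point $\bar x$, the derivative $D\mathcal T=I-\lambda(\nabla^2h)^{-1}\nabla^2g$ is self-adjoint for the inner product given by $\nabla^2h(\bar x)$. We use the corresponding norm. Call $\bar x$ unstable if $D\mathcal T(\bar x)$ has an eigenvalue of modulus greater than one. In that case write $v=v_u+v_s$, where $v_u$ is the component in the eigenspaces of these eigenvalues.

On a small ball around $\bar x$, the map $\mathcal T-D\mathcal T(\bar x)$ has a small Lipschitz constant. Suppose that two orbits stay in this ball and that their difference satisfies $\norm{v_u}>\norm{v_s}$. Then this inequality persists and $\norm{v_u}$ grows geometrically, which is impossible. So the points whose orbits stay in the ball lie on a Lipschitz graph of positive codimension, and they form a null set.

Countably many such open balls cover the unstable critical points. By Lemma~\ref{lem:null}, the initial points whose orbits converge to an unstable point form a null set. For all other initial points under consideration, the limit exists by Theorem~\ref{thm:main} or Theorem~\ref{thm:large} and satisfies $0\preceq\lambda\nabla^2g\preceq2\nabla^2h$. By Lemma~\ref{lem:normal}, it is a global minimizer.
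\end{proof}

\end{document}
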